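# Near-Tight Deterministic Gradient Complexity of Nonconvex-Strongly-Concave Minimax Optimization in Polylogarithmic Primal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for second-order stationary points of nonconvex-strongly-concave minimax problems run an inner solver at every outer step. Each run costs about $\sqrt\kappa$ gradient calls, where $\kappa$ is the condition number. We ask how often the solver is needed when the primal dimension $n$ is small. We assume exact gradients, a sufficiently small accuracy $\epsilon$, $\kappa\ge70$, and a start at a best response. Showing only the dependence on $\kappa$ and $\epsilon$, we prove that every deterministic method needs

$$\Omega\big(\kappa^{3/4}\epsilon^{-3/2}+\kappa^{3/2}\epsilon^{-4/3}\big)$$

calls. This holds for objectives with Lipschitz gradient and Hessian, once $n$ exceeds a squared logarithm of the bound and the dual dimension is polynomially large. A deterministic algorithm attains the bound up to a factor $n$ and logarithms, even under generalized smoothness. For polylogarithmic $n$ the complexity is therefore a sum of two terms, smaller than the usual product of outer and inner costs. The restriction to deterministic methods is necessary: under Lipschitz smoothness, randomization lowers the second term to $\kappa^{11/7}\epsilon^{-9/7}$, again up to $n$ and logarithms.

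## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^d}f(x,y),\tag{1}$$

where $f$ is nonconvex in $x$ and strongly concave in $y$. Anonymous (n.d.) introduced the algorithm ANCGDA for (1) under blockwise generalized smoothness. That paper states a bound of $\mathcal O(\epsilon^{-1.75}\log n)$ gradient calls for a second-order stationary point of $\Phi$.

Two features of this bound motivate our work. It involves only the primal dimension $n$, and it absorbs a factor $\mathcal O(\sqrt\kappa\log(1/\epsilon))$, the cost of re-solving the inner problem at each step. When $n$ is small, finite-difference Hessians reduce the number of outer steps to order $\epsilon^{-3/2}$. The inner problem remains as hard as before, so one expects its cost to multiply this number. We show that only order $\epsilon^{-4/3}$ inner solves are needed, and that no deterministic method can avoid their cost.

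**Contributions.** Our results hold for exact gradients, a start at a best response, $\kappa\ge70$, and accuracy in the range (3).

- We prove the deterministic lower bound $\Omega(\kappa^{3/4}\epsilon^{-3/2}+\kappa^{3/2}\epsilon^{-4/3})$ for $n$ at least a squared logarithm and $d$ polynomially large (Theorem 4.1). The second term is our main result.
- We match this bound up to a factor $n$ and logarithms, under the generalized smoothness assumed for ANCGDA (Theorem 4.2).
- Under Lipschitz smoothness, we give a randomized algorithm that beats the deterministic lower bound by a polynomial factor when $n$ is polylogarithmic and $\kappa$ is large (Theorem 4.3).

## 2 Related Work

**Nonconvex minimax optimization.** For first-order stationary points under a Lipschitz gradient, the complexity is the product $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ (Lin et al., 2020; Li et al., 2021; S. Zhang et al., 2021). The bounds of Wang et al. (2024) for Hessian-Lipschitz $\Phi$ also contain the factor $\sqrt\kappa$. Luo et al. (2022) and Yang et al. (2023) find second-order stationary points with nested loops.

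The closest results are those of Q. Zhou et al. (2026) and F. Zhang et al. (2026). They show that the Moreau envelope of $\Phi$ has Hessian Lipschitz constant of order $\kappa^{3/2}$, and that $\tilde\Theta(\kappa^{3/4}\epsilon^{-3/2})$ full Hessians are optimal at high accuracy. We use their envelope estimate and their device of placing the hard function in the dual variable. All the lower bounds above use polynomially large $n$.

**Table 1.** Complexity of finding second-order stationary points at high accuracy. The third row is Algorithm 1 with an inner solve at every step.

| Method | Oracle | Randomized | Complexity |
|---|---|---|---|
| Yang et al. (2023); ANCGDA | gradient | yes | $\tilde{\mathcal O}(\kappa^{7/4}\epsilon^{-7/4})$ |
| Q. Zhou et al. (2026) | Hessian | no | $\tilde{\mathcal O}(\kappa^{3/4}\epsilon^{-3/2})$ |
| Nested envelope method | gradient | no | $\tilde{\mathcal O}(n\kappa^{5/4}\epsilon^{-3/2})$ |
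| **Theorem 4.1** | gradient | no | $\Omega(\kappa^{3/4}\epsilon^{-3/2}+\kappa^{3/2}\epsilon^{-4/3})$ |
| **Theorem 4.2** | gradient | no | $\tilde{\mathcal O}(n\kappa^{3/4}\epsilon^{-3/2}+n\kappa^{3/2}\epsilon^{-4/3})$ |
| **Theorem 4.3** | gradient | yes | $\tilde{\mathcal O}(n\kappa^{3/4}\epsilon^{-3/2}+n\kappa^{11/7}\epsilon^{-9/7})$ |

**Dependence on the dimension.** In minimization, the rate $\epsilon^{-7/4}$ is optimal in high dimension (D. Zhou, 2026; H. Zhang et al., 2026). Wu et al. (2026) show that $\epsilon^{-3/2}$ calls are needed already in logarithmic dimension. Their instance is a hierarchy of registers with hidden centers, and our primal construction is of the same kind. Our first term is essentially their phenomenon combined with the dual placement above. Fomin & Gasnikov (2026) study cheaper inner solves for convex saddle problems with a small block.

**Reusing linear algebra.** Our error cancellation is an instance of Wigner's $2n+1$ rule in perturbation theory; Ablin et al. (2020) study a related effect. Doikov et al. (2023) reuse Hessians across steps. Our randomized method adapts Hutchinson's (1989) estimator and the binary-tree scheme of Woodruff et al. (2022).

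These works leave the following question open: *when only the dual variable is high-dimensional, must the inner cost multiply the outer cost?*

## 3 Preliminaries

Norms are Euclidean or operator norms, and $c,C$ denote positive absolute constants. We write $z=(x,y)$ and $y^*(x)=\arg\max_yf(x,y)$. An oracle call returns $f(z)$ and $\nabla f(z)$ exactly. Real arithmetic is free.

**Definition 3.1 (Anonymous, n.d., with common constants).** A $C^2$ function $f$ is *generalized smooth* if, for some $R_0>0$ and all $\|z-z'\|\le R_0$, the following hold.

1. For $i\in\{x,y\}$, $\|\nabla_if(z)-\nabla_if(z')\|\le(l_0+l_1\|\nabla_if(z)\|)\|z-z'\|$.
2. For $i,j\in\{x,y\}$, $\|\nabla^2_{ij}f(z)-\nabla^2_{ij}f(z')\|\le(\rho_0+\rho_1\min\{\|\nabla_if(z)\|,\|\nabla_jf(z)\|\})\|z-z'\|$.

As in the analysis of ANCGDA, we measure complexity by effective constants near the relevant best responses.

**Assumption 3.2.** For known $L\ge\mu>0$, $\rho,\Delta>0$ and $R\in(0,\infty]$:

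1. $f$ is $C^2$ and $\mu$-strongly concave in $y$.
2. The start satisfies $y_0=y^*(x_0)$ and $\Phi(x_0)+\|\nabla\Phi(x_0)\|^2/(4L)-\inf\Phi\le\Delta$.
3. If $\|\nabla\Phi(x)\|\le2\sqrt{L\Delta}$, the ball of radius $R$ around $(x,y^*(x))$ is *regular*. This means that, on the ball, each block of $\nabla^2f$ has norm at most $L$ and $\nabla^2f$ is $\rho$-Lipschitz.

Generalized smoothness implies item 3 for suitable $L,\rho,R$ (Lemma A.1). The case $R=\infty$ is ordinary Lipschitz smoothness. Put $\kappa=L/\mu$ and $P=\rho\kappa^{3/2}$.

**Definition 3.3.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$. It is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if also $\nabla^2\Phi(x)\succeq-\sqrt{P\epsilon}\,I$.

**Normalized units.** Replace $f$ by $\frac{P^2}{L^3}f(\frac LPx,\frac{L\sqrt\kappa}Py)$. On regular balls the new function satisfies

$$\|\nabla^2_{xx}f\|\le1,\quad\|\nabla^2_{xy}f\|\le\sqrt\kappa,\quad I\preceq-\nabla^2_{yy}f\preceq\kappa I,\quad \nabla^2f\text{ is 1-Lipschitz}.\tag{2}$$

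The parameters become $\bar\epsilon=P\epsilon/L^2$, $\bar\Delta=P^2\Delta/L^3$ and $\bar R=\rho R/\mu$, and the curvature tolerance becomes $\sqrt{\bar\epsilon}$. Throughout we assume

$$\kappa\ge70,\qquad\bar\epsilon\le c\min\{1,\bar\Delta,\bar R^3\}\tag{3}$$

for a sufficiently small $c$. Except in Section 4.3 and Lemma A.1, we work in normalized units and omit the bars.

## 4 Theoretical Analysis

### 4.1 Main Challenges

Existing minimax lower bounds give each outer step its own primal coordinate and join consecutive coordinates by a dual chain. With few primal coordinates, the same coordinates must be coupled to a new chain after each step. The coupling is then nonlinear, and a Lipschitz Hessian limits it to size $r^2$ on a region of radius $r$.

Maximizing over $y$ squares this coupling, so a chain hides a term of size only $r^4$. Such a term can change the gradient by $\epsilon$ only if $r\gtrsim\epsilon^{1/3}$. A descent path has length about $\Delta/\epsilon$, which suggests $\Delta\epsilon^{-4/3}$ inner solves. We turn this count into both a hard instance and an algorithm.

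### 4.2 Algorithm Design

Let $Ev=(v,0)\in\mathbb R^{n+d}$, and define

$$\mathcal G(z,v)=\nabla f(z)+2E(E^\top z-v),\qquad H(z)=\nabla^2f(z)+2EE^\top .$$

These are the gradient and Hessian in $z$ of $f(z)+\|x-v\|^2$. Locally this function has a unique saddle point $z(v)=(x(v),y^*(x(v)))$. Denote the saddle value by $M(v)$ (Lemma A.2). The algorithm descends on $M$.

An *anchor* at $a\in\mathbb R^n$ is a point $z_a$ in the regular ball around $z(a)$, together with a matrix $J\in\mathbb R^{(n+d)\times n}$, such that

$$\|\mathcal G(z_a,a)\|\le\nu,\qquad\|H(z_a)J-2E\|\le\nu .$$

An anchor costs $\tilde{\mathcal O}(n\sqrt\kappa)$ calls (Lemma A.3). At a nearby point $v$, only $\mathcal O(n)$ further calls are needed to form

$$\begin{gathered}\hat z=z_a+J(v-a),\qquad\gamma=\mathcal G(\hat z,v),\qquad\Gamma=H(\hat z)J-2E,\\ \hat g=2(v-E^\top\hat z)+J^\top\gamma,\qquad\hat H=2I-2E^\top J+J^\top\Gamma.\end{gathered}\tag{4}$$

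**Algorithm 1 (Lazy inner solves).** The parameters are $r$, $\nu$ and $h=\sqrt\epsilon/34$. Set $v_0=x_0+\frac12\nabla_xf(x_0,y_0)$. For $t=0,1,\dots$:

1. If $\lceil r/h\rceil$ divides $t$, compute an anchor at $v_t$. Start from the previous anchor's prediction $\hat z$ at $v_t$, or from $(x_0,y_0)$ if $t=0$.
2. Form $\hat g$ and $\hat H$ at $v_t$ by (4).
3. Let $s$ minimize $\hat g^\top s+\frac12s^\top\hat Hs$ over $\|s\|\le h$, with multiplier $\lambda$. Set $v_{t+1}=v_t+s$.
4. If $\lambda\le8h$, compute an anchor at $v_{t+1}$ and return the primal part of its point.

### 4.3 Main Results

Define

$$\begin{aligned}T_1&=\bar\Delta\bar\epsilon^{-3/2}&&=\Delta\rho^{1/2}\,\kappa^{3/4}\epsilon^{-3/2},\\T_2&=\sqrt\kappa\,\bar\Delta\bar\epsilon^{-4/3}&&=\Delta\rho^{2/3}L^{-1/3}\,\kappa^{3/2}\epsilon^{-4/3},\\T_3&=\sqrt\kappa\,\bar\Delta\bar\epsilon^{-9/7}&&=\Delta\rho^{5/7}L^{-3/7}\,\kappa^{11/7}\epsilon^{-9/7},\end{aligned}$$

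and $T=T_1+T_2$. The notation $\tilde{\mathcal O}$ hides powers of $\log(nT)$.

**Theorem 4.1 (Lower bound).** *Assume (3), $n\ge C\log^2T$ and $d\ge CT\log T$. Consider instances satisfying Assumption 3.2 with $R=\infty$.*

1. *A deterministic algorithm that returns an $\epsilon$-stationary point on every instance makes at least $c(T_1+T_2)$ calls on some instance.*
2. *A randomized algorithm that does so with probability at least $1/2$ on every instance needs a budget of at least $cT_1$ calls.*

**Theorem 4.2 (Deterministic upper bound).** *Under Assumption 3.2 and (3), for all $n$ and $d$, Algorithm 1 with $r=c\bar\epsilon^{1/3}$ and $\nu=(\bar\epsilon/\kappa)^2$ returns an $\epsilon$-SOSP after $\mathcal O(nT_1)+\tilde{\mathcal O}(nT_2)$ gradient calls.*

**Theorem 4.3 (Randomized upper bound).** *Under Assumption 3.2 with $R=\infty$ and (3), for every $\delta\in(0,1)$, a randomized algorithm returns an $\epsilon$-SOSP with probability at least $1-\delta$. It makes $\mathcal O(nT_1)+nT_3\,\mathrm{polylog}(ndT/\delta)$ gradient calls.*

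Suppose that the dimension conditions of Theorem 4.1 hold and that $n$ is polylogarithmic in $T$. Then the deterministic complexity is $\tilde\Theta(T_1+T_2)$, for both notions of stationarity. Since $T_2/T_1=\sqrt\kappa\,\bar\epsilon^{1/6}$, the inner problem is free, up to logarithms, exactly when $\bar\epsilon\lesssim\kappa^{-3}$.

If also $d$ is polynomial in $T$ and $\kappa\ge\bar\epsilon^{-3/7}$, then $T_1\le T_3$. In that regime randomization gains a factor $\bar\epsilon^{-1/21}$, up to logarithms, over every deterministic method.

### 4.4 Proof Sketch

#### 4.4.1 The hard instance

We build a smooth maze in squared-logarithmic dimension. Its stationary points lie behind a sequence of keys. Each key is one of exponentially many unit vectors, and reaching it switches on a hint that points to the next.

A constant fraction of the hints have size $r^4$. We remove them from the maze and encode each one at the far end of a dual chain of length about $\sqrt\kappa$. A deterministic method must traverse these chains one after another. Appendix B gives the proof.

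#### 4.4.2 Estimation error and descent

The next two lemmas are stated in the setting of Lemma A.2, with $h\le r\le c\min\{1,R\}$ and $\nu\le r^2$.

**Lemma 4.4.** *If $\|v-a\|\le2r$, then $\|\gamma\|=\mathcal O(r^2)$, $\|\Gamma\|=\mathcal O(r)$, and*

$$\nabla M(v)=\hat g-\Gamma^\top H(\hat z)^{-1}\gamma+\mathcal O(r^4),\qquad\nabla^2M(v)=\hat H+\mathcal O(r^2).$$

Thus $\hat g$ has error $\mathcal O(r^3)$. This is the accuracy of a third-order Taylor model, although $f$ need not have a third derivative.

**Lemma 4.5.** *Let $\|v-a\|\le r$. Suppose Step 3 uses a gradient within $h^2$ of $\nabla M(v)$ and a Hessian within $h$ of $\nabla^2M(v)$. If $\lambda>8h$, then $M(v+s)\le M(v)-h^3$. Otherwise $\|\nabla M(v+s)\|\le\epsilon/2$ and $\nabla^2M(v+s)\succeq-\frac12\sqrt\epsilon\,I$.*

Appendix C proves both lemmas and Theorem 4.2.

#### 4.4.3 Randomization

The leading error in Lemma 4.4 is a bilinear form in $H^{-1}$. It can be estimated from solves against random vectors, made before $\gamma$ and $\Gamma$ are known. This allows the larger radius $r=\epsilon^{2/7}$ (Appendix D).

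## 5 Conclusion

For polylogarithmic primal dimension, large dual dimension and accuracy in the range (3), we determined the deterministic gradient complexity of (1) up to logarithms. Three questions remain open. Our bounds differ by a factor $n$, and the lower bound does not cover $n<C\log^2T$. We also do not know whether the randomized exponent $9/7$ is optimal.

## References

- P. Ablin, G. Peyré, T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. ICML, 2020.
- Anonymous. Finding second-order stationary points for generalized-smooth nonconvex minimax optimization via gradient-based algorithm. Manuscript under review, n.d.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
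- I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics*, 1989.
- H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. arXiv:2104.08708, 2021.
- T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
- L. Luo, Y. Li, C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. NeurIPS, 2022.
- N. Wang, J. Zhang, S. Zhang. Efficient first order method for saddle point problems with higher order smoothness. *SIAM Journal on Optimization*, 2024.
- D. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. NeurIPS, 2022.
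- W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
- H. Yang, L. Luo, C. J. Li, M. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.
- F. Zhang et al. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.
- H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- Q. Zhou, L. Chen, L. Luo, C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

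## A Technical Lemmas

**Lemma A.1 (original units).** *Let $f$ be generalized smooth and strongly concave in $y$. Put $G=2\sqrt{L\Delta}$ and suppose $L\ge l_0+2l_1G$, which holds for all large $L$. Then item 3 of Assumption 3.2 holds with $\rho=2(\rho_0+2\rho_1G)$ and $R=\min\{R_0,G/L\}$.*

*Proof.* At the center of the ball, $\|\nabla_xf\|\le G$ and $\nabla_yf=0$. So on the ball both partial gradients have norm at most $G+(l_0+l_1G)R\le2G$. Definition 3.1 then bounds each Hessian block by $l_0+2l_1G$. Subdividing segments shows that each block is $(\rho_0+2\rho_1G)$-Lipschitz on the ball. Adding the diagonal and off-diagonal parts gives $\rho$. ∎

Put $\Psi=\Phi+\frac14\|\nabla\Phi\|^2$. The next lemma is a local form of the envelope estimate of Q. Zhou et al. (2026) and F. Zhang et al. (2026).

**Lemma A.2.** *Let $\Psi(x^\circ)\le\Psi(x_0)$, $z^\circ=(x^\circ,y^*(x^\circ))$ and $a=x^\circ+\frac12\nabla\Phi(x^\circ)$. The ball of radius $R$ around $z^\circ$ is regular, and on it*

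$$\|H(z)^{-1}\|\le1,\qquad\|z-z'\|\le\|\mathcal G(z,v)-\mathcal G(z',v)\|.\tag{5}$$

*For $\|v-a\|<R/2$, the map $\mathcal G(\cdot,v)$ has a unique zero $z(v)$ in this ball, and $z(\cdot)$ is 2-Lipschitz. The function $M(v)=f(z(v))+\|x(v)-v\|^2$ has an 8-Lipschitz Hessian and satisfies*

$$M(v)=\Psi(x(v)),\qquad\nabla M(v)=2(v-x(v))=\nabla\Phi(x(v)),$$

$$\nabla^2M(v)=2I-4E^\top H(z(v))^{-1}E\preceq\nabla^2\Phi(x(v)).$$

*Proof.* The ball is regular because $\frac14\|\nabla\Phi(x^\circ)\|^2\le\Psi(x_0)-\inf\Phi\le\Delta$. Let $\Sigma=\mathrm{diag}(I_n,-I_d)$. By (2), the symmetric part of $\Sigma H$ is at least $I$. So $\Sigma\mathcal G(\cdot,v)$ is 1-strongly monotone, which gives (5).

The associated variational inequality on the closed ball has a solution within $\|\mathcal G(z^\circ,v)\|=2\|v-a\|<R$ of $z^\circ$. This solution is interior, so it is a zero. The implicit function theorem gives $Dz(v)=2H(z(v))^{-1}E$, of norm at most 2.

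The equation $\mathcal G=0$ says that $y=y^*(x)$ and $\nabla\Phi(x)=2(v-x)$. The formulas for $M$ and its derivatives follow. Since $\|H(z)^{-1}-H(z')^{-1}\|\le\|z-z'\|$, the Hessian of $M$ is 8-Lipschitz.

Finally, block inversion gives $E^\top H^{-1}E=(\nabla^2\Phi+2I)^{-1}$. Every eigenvalue $t$ of $\nabla^2\Phi$ is at least $-1$, and so satisfies $2-4/(t+2)\le t$. ∎

Inside a regular ball, a difference of two gradients approximates a product with $H(z)$ to any prescribed accuracy. Our subroutines use finitely many such products with known bounds, so a small enough difference step makes these errors negligible. We therefore treat the products as exact.

**Lemma A.3.** *Let $z$ be interior to a regular ball.*

1. *For any $b$, a vector $q$ with $\|H(z)q-b\|\le\nu\|b\|$ costs $\mathcal O(\sqrt\kappa\log^2(\kappa/\nu))$ calls.*
2. *Suppose $\alpha=\|\mathcal G(z,a)\|\le1/4$ and the $3\alpha$-neighborhood of $z$ lies in the ball. Then an anchor at $a$ costs $n\sqrt\kappa\,\mathrm{polylog}(n\kappa/\nu)$ calls.*

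*Proof.* For item 1, use block elimination. The primal block of $H$ has spectrum in $[1,3]$. The negative of its Schur complement has spectrum in $[1,2\kappa]$. Replace the two inverses by Chebyshev approximations of degrees $\mathcal O(\log(\kappa/\nu))$ and $\mathcal O(\sqrt\kappa\log(\kappa/\nu))$.

For item 2, a Newton step solved to relative residual $1/4$ has length at most $5\alpha/4$. It leaves a residual of at most $\alpha/4+\frac12(5\alpha/4)^2\le\alpha/2$. Repeating this reaches residual $\nu$ with total movement at most $5\alpha/2$. Then $n$ linear solves give $J$. ∎

## B Proof of Theorem 4.1

### B.1 A maze in low dimension

**Keys.** Let $\mathcal U$ be a maximal set of unit vectors in $\mathbb R^m$ with pairwise distances greater than 1. The caps $\{\langle u,\cdot\rangle\ge1/2\}$, $u\in\mathcal U$, cover the sphere. Each has measure at most $e^{-m/8}$ (Ball, 1997, Lemma 2.2), so $|\mathcal U|\ge e^{m/8}$. Any point is within distance $1/2$ of at most one element of $\mathcal U$. Keys are chosen from $\mathcal U$.

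**Hints.** Let $\sigma(s)=\sqrt{1+\|s\|^2}$. The *hint* of a key $u$ is

$$g_u(s)=2+2\langle u,s\rangle/\sigma(s)\in[0,4].$$

With $t=\|s-u\|$, we have $\sigma-g_u=t^2/\sigma-2$. For $t\ge1/16$, its derivative in the direction $e=(u-s)/t$ satisfies

$$\partial_e(\sigma-g_u)=-\frac t\sigma\Big(2-\frac{\langle s,s-u\rangle}{\sigma^2}\Big)\le-\frac t{2(\sqrt2+t)}\le-\frac1{48}.\tag{6}$$

Here we used $\langle s,s-u\rangle\le\frac32\sigma^2$ and $\sigma\le\sqrt2+t$.

**Gates.** For $i=1,2,3$, fix a smooth nonincreasing function $\phi_i$ that equals 1 on $[0,2^{-i-1}]$ and 0 on $[2^{-i},\infty)$.

The variable $w$ will consist of *registers* in $\mathbb R^m$. Each key $u$ belongs to a register $s$ with a scale $\lambda\ge1$. The *gates* of $u$ are the functions $\phi_i(\|s/\lambda-u\|)$. We say that $w$ *hits* the key if $\|s/\lambda-u\|\le1/2$. If $w$ does not hit it, its gates vanish near $w$.

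**Recursion.** A maze consists of a key-independent background $B$, a function $A$, and a flag $\zeta\in[0,1]$. A level-0 maze, or *leaf*, has one register $s_0$ of scale 1 and one key $u$:

$$B=\sigma(s_0),\qquad A=-g_u(s_0),\qquad\zeta=\phi_3(\|s_0-u\|).$$

For level $\ell\ge1$, take two level-$(\ell-1)$ mazes $(A_1,\zeta_1)$ and $(A_2,\zeta_2)$ on the same registers, each with its own keys. Add registers $s,s'$ of scale $\lambda=2^{2\ell/3}$, with keys $u,u'$. Add $\lambda\sigma(s/\lambda)+\lambda\sigma(s'/\lambda)$ to $B$. Put

$$t=\|s/\lambda-u\|,\quad\vartheta=\tfrac\pi2\phi_2(t),\quad\alpha=1-(1-\zeta_1)(1-\phi_1(t)),\quad\alpha'=\phi_3(t)\zeta_2 .$$

With $V_0=4$ and $V_\ell=2V_{\ell-1}+8\lambda$, define

$$\begin{aligned}A&=\cos^2\!\vartheta\;A_1+\sin^2\!\vartheta\;(A_2-V_{\ell-1})-\lambda\alpha\,g_u(s/\lambda)-\lambda\alpha'g_{u'}(s'/\lambda),\\ \zeta&=\phi_3(\|s'/\lambda-u'\|).\end{aligned}\tag{7}$$

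List the keys in this order: those of the first maze, $u$, those of the second maze, $u'$. A level-$N$ maze has dimension $(2N+1)m$. It has $2^N$ leaves $\omega$ and $S=3\cdot2^N-2$ keys.

Define leaf weights by $p=1$ at level 0 and $p=(\cos\vartheta\;p_1,\ \sin\vartheta\;p_2)$ at higher levels. Then $\|p\|=1$ and

$$A=A^\circ-\sum_\omega p_\omega^2\,g_{u_\omega}(s_0),\tag{8}$$

where $A^\circ$ obeys (7), with the same flags, starting from $A^\circ=0$ at level 0.

**Lemma B.1.** *For all $m$, $N$ and all choices of keys:*

1. *$-35\cdot2^N\le A\le0$.*
2. *$\|\nabla(B+A)\|\ge1/48$ wherever $\zeta<1$.*
3. *The second and third derivatives of $B$, $A$ and $A^\circ$, and the first three derivatives of $p$, are bounded by an absolute constant.*
4. *Key $j$ enters $A$ only through its gates and one hint term, and it enters $p$ only through its gates. For $j\ge2$, the coefficient of that hint is zero whenever the gates of keys $j-1$ and $j$ are zero.*

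*Proof.* **Item 1.** Induction gives $-V_\ell\le A\le0$. Moreover $V_\ell/2^\ell\le4+8\sum_{j\ge1}2^{-j/3}<35$.

**Item 2.** We show by induction that wherever $\zeta<1$ there is a unit vector $e$ with

$$\partial_e(B+A)\le-1/48\qquad\text{and}\qquad\partial_e\zeta\ge0.$$

At level 0 this follows from (6). At level $\ell$ there are four cases.

- *$\alpha<1$.* Then $\zeta_1<1$ and $t>1/4$, so $\vartheta=\alpha'=0$. Take the direction supplied by the first maze. It does not decrease $\alpha$, so the hint term contributes a nonpositive derivative.
- *$\alpha=1$ and $t>1/16$.* Move $s$ toward $\lambda u$. By (6), the background and $g_u$ together contribute at most $-1/48$. The quantities $\vartheta,\alpha,\alpha'$ do not decrease. Their changes contribute nonpositive terms, because $A_2-V_{\ell-1}\le A_1$ and hints are nonnegative.
- *$t\le1/16$ and $\zeta_2<1$.* Here $\alpha=1$, $\vartheta=\pi/2$ and $\alpha'=\zeta_2$. Take the direction supplied by the second maze, which does not decrease $\alpha'$.
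- *$t\le1/16$ and $\zeta_2=1$.* Here $\alpha'=1$. Since $\zeta<1$, we have $\|s'/\lambda-u'\|>1/16$. Move $s'$ toward $\lambda u'$ and apply (6).

The flag $\zeta$ is unchanged in the first three cases and does not decrease in the fourth.

**Item 3.** The background is a sum over separate registers with $\lambda\ge1$, so its bounds are immediate.

Let $\beta_k(\ell)$ be the supremum of $\|\nabla^kA\|$ over level-$\ell$ mazes. Each $\zeta_i$ is a single gate of scale at least $\lambda/2$. Hence $\vartheta$, $\alpha$, $\alpha'$ and the two scaled hints have $k$th derivatives of size $\mathcal O(\lambda^{-k})$. Since $\cos^2\vartheta+\sin^2\vartheta=1$, the product rule gives, for $k=1,2,3$,

$$\beta_k(\ell)\le\beta_k(\ell-1)+C\sum_{j=1}^k\lambda^{-j}\beta_{k-j}(\ell-1)+C\lambda^{1-k},$$

where we take $\beta_0(\ell)=V_\ell=\mathcal O(2^\ell)$.

For $k=1$ the increments are $\mathcal O(2^{\ell/3})$, so $\beta_1(\ell)=\mathcal O(2^{\ell/3})$. For $k=2$ they are then $\mathcal O(2^{-\ell/3})$, and for $k=3$ they are $\mathcal O(2^{-2\ell/3})$. Both series converge. The same proof applies to $A^\circ$.

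For $p$, the recurrence holds with $\beta_0=1$ and without the last term. Induction on $k$ shows that its increments are $\mathcal O(1/\lambda)$, which are summable.

**Item 4.** The first sentence is clear from (7). The flag of a maze is a gate of its last key. So $\zeta_1$ is a gate of the key before $u$, and $\zeta_2$ is a gate of the key before $u'$. This handles the coefficients $\alpha$ and $\alpha'$.

Any leaf key other than the first is the first key of the second maze at some step of the recursion. It directly follows that step's key $u$, and its weight $p_\omega$ contains that step's factor $\sin\vartheta$. ∎

### B.2 From the maze to a minimax problem

Let $K=\lfloor\sqrt{\kappa/70}\rfloor$. Given $r\in[4\epsilon,1]$, let $N$ be the largest integer with $35\cdot2^N\cdot96\epsilon r\le\Delta$. By (3), $N\ge2$ and $2^N=\Theta(\Delta/(\epsilon r))$. We use mazes of level $N$. The following lift is that of F. Zhang et al. (2026), with an extra dual block.

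**Lemma B.2.** *Let $\varphi(w,y)=\varphi_0(w,y)-\frac12y^\top\mathcal Qy$ be smooth, with*

$$I\preceq\mathcal Q\preceq(1+16K^2)I,\qquad\|\nabla^2\varphi_0\|\le\tfrac12,\qquad\|\nabla^3\varphi_0\|\le\tfrac18.$$

*Suppose that*

$$F(w):=\max_y\varphi(w,y)=96\epsilon r\,(B+A)(w/r)+\text{constant}.$$

*Take $\frac12(w,y)$ as the dual variable and set $f=\varphi(w,y)-\frac12\|x-w\|^2$. Start at $x_0=-\nabla F(0)$ and its best response, which has $w=0$.*

*In original units, this instance satisfies Assumption 3.2 with $R=\infty$. If $x$ is $\epsilon$-stationary, then $x/r$ hits the last key.*

*Proof.* The primal Hessian block is $-I$, and the mixed block has norm $2\le\sqrt\kappa$. The negative dual block lies between $2I$ and $(64K^2+6)I\preceq\kappa I$. The third derivative has norm at most 1 and involves only dual directions. Undoing the normalization multiplies it by $P\kappa^{-3/2}=\rho$. This proves items 1 and 3 of the assumption.

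We have $\Phi(x)=\max_w\{F(w)-\frac12\|x-w\|^2\}$. The unique maximizer $w(x)$ satisfies

$$\nabla\Phi(x)=w(x)-x=\nabla F(w(x)).$$

Thus $w(x_0)=0$ and $\Psi(x_0)=F(0)-\frac14\|\nabla F(0)\|^2\le F(0)$. Also $\Phi\ge F$, and $B$ is minimized at 0. Lemma B.1(1) gives $\Psi(x_0)-\inf\Phi\le F(0)-\inf F\le\Delta$.

If $\|\nabla\Phi(x)\|\le\epsilon$, then $\zeta(w(x)/r)=1$ by Lemma B.1(2). So the scaled last register of $w(x)/r$ is within $1/8$ of the last key. Since $\|x-w(x)\|/r\le1/4$, the point $x/r$ hits that key. ∎

For larger $n$, add primal coordinates on which $f$ does not depend. Below, a query hits a key if its $w/r$ does. We count the output $x$ as one more query, with $w=x$. It then suffices to show that no query hits the last key.

### B.3 The first term

Take $\mathcal Q=I$ and $\varphi_0=\theta r^3(B+A)(w/r)$, where $\theta$ is a small absolute constant and $\theta r^2=96\epsilon$. By Lemma B.1(3) and (3), Lemma B.2 applies, and $S=\Theta(T_1)$.

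Let $m=\lceil8\ln(10S^2)\rceil$, and draw the keys independently and uniformly from $\mathcal U$. The point $w=0$ hits no key, so the start depends only on key 1.

Consider a modified run in which query $t$ is answered with the gates of all keys after $t$ replaced by zero. By Lemma B.1(4), this answer depends only on keys $1,\dots,t+1$. By induction, query $t$ depends only on the random seed and keys $1,\dots,t$. It therefore hits any given later key with probability at most $1/|\mathcal U|$.

With probability at least $1-S^2/|\mathcal U|\ge0.9$, no query $t\le S-1$ hits a key after $t$. On this event the modified and true runs coincide, and the last key is not hit. So an algorithm with at most $S-2$ calls succeeds with probability at most $0.1$ on some instance. The dimension used is $\mathcal O(\log^2T_1)$. This proves part 2 of Theorem 4.1, and the term $T_1$ in part 1.

### B.4 The second term

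**A chain that stores a hint.** Let

$$\psi(s)=\big(e_1,\ (1,s)/\sigma(s)\big)\in\mathbb R^{m+1}\times\mathbb R^{m+1},$$

so that $\|\psi\|^2=2$. For a key $u$, choose an orthogonal matrix $O_u$ with $O_ue_1=-(0,u)$. Let $\Pi_u$ be the orthogonal projector with $\|\Pi_u(\xi,\xi')\|^2=\frac12\|O_u\xi-\xi'\|^2$. Then

$$\|\Pi_u\psi(s)\|^2=g_u(s)/2 .$$

For $Y=(Y_0,\dots,Y_K)$ with layers $Y_k\in\mathbb R^{2m+2}$, define the symmetric matrix $Q_u$ by

$$Y^\top Q_uY=\sum_{k=0}^K\|Y_k\|^2+4K^2\Big(\big\|\tfrac{Y_0}{\sqrt K}-Y_1\big\|^2+\sum_{k=1}^{K-1}\|Y_k-Y_{k+1}\|^2+\|\Pi_uY_K\|^2\Big).$$

This matrix is block tridiagonal and satisfies $I\preceq Q_u\preceq(1+16K^2)I$. Only its $(K,K)$ block depends on $u$.

**Lemma B.3.** *There are $\tau_0$ and $\tau\in[\frac16,1]$, depending only on $K$, such that*

$$\psi(s)^\top(Q_u^{-1})_{00}\,\psi(s)=2\tau_0-\tfrac\tau2\,g_u(s).$$

*Proof.* In an eigenbasis of $\Pi_u$, the form splits into scalar chains of two types. Hence $(Q_u^{-1})_{00}=\tau_0(I-\Pi_u)+\tau_1\Pi_u$. Here $1/\tau_i\ge1$ is the minimum of the scalar form, with $\Pi_u$ replaced by $i$, subject to $Y_0=1$.

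For $i=0$, the choice $Y_1=\dots=Y_K=K^{-1/2}$ gives $1/\tau_0\le2$. For $i=1$, the $K+1$ numbers squared in the bracket sum to $K^{-1/2}$. By Cauchy–Schwarz,

$$1/\tau_1\ge1+\frac{4K^2}{K(K+1)}\ge3.$$

Take $\tau=\tau_0-\tau_1$. ∎

**The instance.** For each leaf $\omega$ and each $k=0,\dots,K$, let the *frame* $U_{\omega,k}$ be a matrix with $2m+2$ orthonormal columns in $y$-space. All frames are mutually orthogonal. Put $U_\omega=[U_{\omega,0},\dots,U_{\omega,K}]$.

For a small absolute constant $\theta$, define $r$ by $\theta^2\tau r^3/4=96\epsilon$. Thus $r=\Theta(\epsilon^{1/3})$, and $r\in[4\epsilon,1]$ by (3). Set

$$\begin{aligned}\mathcal Q&=I+\sum_\omega U_\omega(Q_{u_\omega}-I)U_\omega^\top,\\ b(w)&=\theta r^2\sum_\omega p_\omega(w/r)\,U_{\omega,0}\,\psi(s_0/r),\\ \varphi_0(w,y)&=96\epsilon r\,(B+A^\circ)(w/r)+\phi_1(\|y\|/r)\,\langle b(w),y\rangle .\end{aligned}$$

We check the hypotheses of Lemma B.2. Up to an isometry, $b$ equals $\theta r^2\,p\otimes\psi$ evaluated at $w/r$. The map $y\mapsto\phi_1(\|y\|)y$ is bounded, as are its first three derivatives. Lemma B.1(3) therefore gives $\|\nabla^k\varphi_0\|\le C\theta r^{3-k}$ for $k=2,3$. This meets the required bounds for small $\theta$, and it makes $\varphi$ strongly concave in $y$.

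The point $y=\mathcal Q^{-1}b(w)$ has norm at most $\sqrt2\theta r^2<r/4$, so the cutoff equals 1 near it. It is therefore a critical point of $\varphi(w,\cdot)$, and hence the maximizer. By Lemma B.3 and $\|p\|=1$,

$$\tfrac12b^\top\mathcal Q^{-1}b=\theta^2r^4\tau_0-96\epsilon r\sum_\omega p_\omega(w/r)^2\,g_{u_\omega}(s_0/r).$$

By (8), $F$ has the form required in Lemma B.2.

**The adversary.** We choose keys and frames by a resisting oracle, as in Carmon et al. (2020). Let

$$T_0=(2^N-1)(K+1)=\Theta(T_2),\qquad m=\lceil8\ln(T_0+1)\rceil,$$

so that $|\mathcal U|>T_0$. Consider a deterministic algorithm that makes fewer than $T_0$ calls. Append its output, and pad the sequence to $T_0$ queries.

Fix key 1 and the frames of the first leaf arbitrarily. Near $w=0$ only that leaf has nonzero weight, so these choices determine the start. Now process $j=2,\dots,S$ in order, in two stages.

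1. If key $j$ belongs to a leaf $\omega$, handle the next $K+1$ queries, indexed by $k=0,\dots,K$. On receiving query $k$, choose $U_{\omega,k}$ orthogonal to all earlier frames and to the $y$-parts of all queries so far, including this one. Then answer the query.
2. Whether or not it is a leaf key, choose key $j$ so that no query so far hits it. This is possible because each query excludes at most one element of $\mathcal U$.

We must show that each answer in stage 1 is independent of the later choices. Let $(x,w,y)$ be query $k$ for the leaf $\omega$ with key $j$. By stage 2, it will hit no key with index at least $j$.

Apply Lemma B.1(4) near $w/r$. The hints of all keys after $j$ have zero coefficient, so all later leaves have zero weight. The hint of key $j$ does not occur in $A^\circ$. Thus $A^\circ$ and $p$ depend only on keys before $j$, and $b$ involves only frames already chosen. So $\varphi_0$ is determined near the query.

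It remains to determine $\mathcal Qy$. The vector $y$ is orthogonal to $U_{\omega,k}$ and to all later frames. Later leaves therefore contribute nothing, and $U_\omega^\top y$ is supported on layers below $k$. Consequently $(Q_{u_\omega}-I)U_\omega^\top y$ is supported on layers up to $k$ and does not involve the $(K,K)$ block. So $\mathcal Qy$ is determined as well.

All answers are therefore the true values and gradients of the final instance. No query hits the last key, so the output is not $\epsilon$-stationary. The construction uses $(2N+1)m=\mathcal O(\log^2T_2)$ primal dimensions and $\mathcal O(mT_0)=\mathcal O(T_2\log T_2)$ dual dimensions. Together with Section B.3, this proves Theorem 4.1. ∎

## C Proof of Theorem 4.2

### C.1 Proof of Lemma 4.4

By (5), $\|z_a-z(a)\|\le\nu$ and $\|J\|\le2+\nu\le3$. So $\hat z$ lies in the regular ball. Taylor's formula gives

$$\gamma=\mathcal G(z_a,a)+(H(z_a)J-2E)(v-a)+\mathcal O(\|\hat z-z_a\|^2)=\mathcal O(r^2).$$

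Also $\|\Gamma\|\le\nu+3\|\hat z-z_a\|=\mathcal O(r)$.

Write $H=H(\hat z)$ and $e=\hat z-z(v)$. By (5), $\|e\|\le\|\gamma\|$, so $\gamma=He+\mathcal O(r^4)$. Using $2E^\top=J^\top H-\Gamma^\top$, we obtain

$$\nabla M(v)=2(v-E^\top\hat z)+2E^\top e=2(v-E^\top\hat z)+J^\top\gamma-\Gamma^\top H^{-1}\gamma+\mathcal O(r^4).$$

Expanding $\Gamma=HJ-2E$ gives

$$\hat H-\Gamma^\top H^{-1}\Gamma=2I-4E^\top H^{-1}E.$$

The right side is within $4\|e\|=\mathcal O(r^2)$ of $\nabla^2M(v)$, and $\|\Gamma^\top H^{-1}\Gamma\|=\mathcal O(r^2)$. ∎

### C.2 Proof of Lemma 4.5

The trust-region optimality conditions are

$$(\hat H+\lambda I)s=-\hat g,\qquad\hat H+\lambda I\succeq0,\qquad\lambda\ge0,\qquad\lambda(h-\|s\|)=0.$$

They imply that the model value is at most $-\lambda h^2/2$. If $\lambda>8h$, the 8-Lipschitz Hessian gives

$$M(v+s)-M(v)\le\big(-4+1+\tfrac12+\tfrac43\big)h^3\le-h^3.$$

If $\lambda\le8h$, then $\|\nabla M(v+s)\|\le(8+1+1+4)h^2$ and $\nabla^2M(v+s)\succeq-(8+1+8)hI$. Substitute $h=\sqrt\epsilon/34$. ∎

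### C.3 Counting the calls

Choose the constant in $r=c\epsilon^{1/3}$ so that the errors $\mathcal O(r^3)$ and $\mathcal O(r^2)$ of Lemma 4.4 are at most $h^2$ and $h$. Condition (3) then gives $h\le r\le c\min\{1,R\}$ and $\nu\le r^2$.

Call the iterations that share an anchor an *epoch*. In an epoch with anchor at $a$, apply Lemma A.2 with $x^\circ=x(a)$. Estimates are formed within distance $r$ of $a$, and all iterates stay within $2r$. The prediction used to start the next anchor has residual $\mathcal O(r^2)$, so Lemma A.3 applies.

By Lemma 4.5, every nonfinal iteration lowers $M(v_t)=\Psi(x(v_t))$ by at least $h^3$. This preserves the hypothesis of Lemma A.2 from one epoch to the next. Since $M(v_0)=\Psi(x_0)$ and $\Psi\ge\inf\Phi$, there are at most $\Delta/h^3+1=\mathcal O(T_1)$ iterations. Each costs $\mathcal O(n)$ calls. There are $\mathcal O(\Delta/(h^2r))=\mathcal O(\Delta\epsilon^{-4/3})$ anchors, each costing $\tilde{\mathcal O}(n\sqrt\kappa)$ calls.

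At the final $v$, Lemmas 4.5 and A.2 give $\|\nabla\Phi(x(v))\|\le\epsilon/2$ and $\nabla^2\Phi(x(v))\succeq-\frac12\sqrt\epsilon I$. The output is within $\nu$ of $x(v)$.

While its graph stays in the regular ball, $y^*$ is $\sqrt\kappa$-Lipschitz. Since $2\sqrt\kappa\nu\le r$, the graph stays there along the segment from $x(v)$ to the output. On that segment,

$$\nabla^2\Phi=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$$

has norm at most $2\kappa$ and is $\mathcal O(\kappa^{3/2})$-Lipschitz, by (2). With $\nu=(\epsilon/\kappa)^2$, the output is an $\epsilon$-SOSP. ∎

## D Proof of Theorem 4.3

Since $R=\infty$, the maps $z(v)$ and $W(v)=H(z(v))^{-1}$ are defined everywhere. We have $\|W\|\le1$, and $W$ is 2-Lipschitz.

Run Algorithm 1 with $r=\epsilon^{2/7}$ for at most $\Delta/h^3+1$ iterations, with the corrected gradient defined below. Step 1 creates at most $N_a=\lceil C\Delta/(\epsilon r)\rceil$ anchors $a_0,a_1,\dots$, and $\|a_{k+1}-a_k\|\le2r$.

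In epoch $k$ we have $H(\hat z)^{-1}=W(a_k)+\mathcal O(r)$. Lemma 4.4 gives

$$\nabla M(v)=\hat g-\Gamma^\top W(a_k)\gamma+\mathcal O(\epsilon^{8/7}),\qquad\nabla^2M(v)=\hat H+\mathcal O(\epsilon^{4/7}).$$

By (3), these errors are at most $h^2/2$ and $h$. So it suffices to estimate $\Gamma^\top W(a_k)\gamma$ within $h^2/2$.

**The sketches.** Choose the integer $\ell$ with $1/r\le2^\ell<2/r$. Let $j(k)$ be the largest $j\le\ell$ such that $2^j$ divides $k$. Define

$$D_k=\begin{cases}W(a_k)-W(a_{k-2^{j(k)}}),&j(k)<\ell,\\W(a_k),&j(k)=\ell.\end{cases}$$

Then $\|D_k\|\le\sigma_k:=4r2^{j(k)}$. Telescoping writes $W(a_k)$ as a sum of at most $\ell+1$ matrices $D_i$ with $k-2^\ell<i\le k$. Each such index satisfies $\|a_i-a_k\|\le4$.

Set

$$\eta=\frac{c\,\epsilon^{1/7}}{\ell+1},\qquad X=\frac{2(n+d)N_a}\delta,\qquad\nu=\frac{\epsilon^2}{\kappa^2X},\qquad\Lambda=Cn\log\frac{N_a}{\nu\delta}.$$

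When anchor $k$ is created, draw $q_k=\lceil\Lambda(1+\sigma_k^2/\eta^2)\rceil$ fresh standard Gaussian vectors $\xi\in\mathbb R^{n+d}$. At most two linear solves at stored anchor points give each $D_k\xi$ within $\mathcal O(\nu\|\xi\|)$. Put

$$\hat D_k=\frac1{q_k}\sum_\xi D_k\xi\xi^\top .$$

In Step 2, subtract $\sum_i\Gamma^\top\hat D_i\gamma$ from $\hat g$, where $i$ runs over the telescoping sum. This takes no further calls.

**Accuracy.** Condition on the past at the time sketch $i$ is drawn. For fixed vectors $b,b'$, the number $b^\top\hat D_ib'$ is an average of $q_i$ independent products of two Gaussians. Each product has mean $b^\top D_ib'$ and subexponential norm $\mathcal O(\sigma_i\|b\|\|b'\|)$. Bernstein's inequality gives

$$\Pr\big[\,|b^\top(\hat D_i-D_i)b'|>\eta\|b\|\|b'\|\,\big]\le2e^{-c\Lambda}.\tag{9}$$

The vectors used later depend on the sketch, so we need a uniform version of (9). Let $\gamma^*(a,v)$ and $\Gamma^*(a,v)$ be given by (4) with the exact anchor $(z(a),Dz(a))$. Consider the set

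$$\{(a,v):\|a-a_i\|\le4,\ \|v-a\|\le r\}\subset\mathbb R^{2n}.$$

On this set both maps are $\mathcal O(\kappa)$-Lipschitz, because $\|H\|=\mathcal O(\kappa)$ and $z$ and $Dz$ are $\mathcal O(1)$-Lipschitz. Their norms are $\mathcal O(r^2)$ and $\mathcal O(r)$. Computed anchors are within $\mathcal O(\nu)$ of exact ones, so the computed $\gamma,\Gamma$ are within $\mathcal O(\kappa\nu)$ of $\gamma^*,\Gamma^*$.

Take a $\nu$-net of this set, of size $(C/\nu)^{2n}$, and a $\frac12$-net of the unit sphere in $\mathbb R^n$, of size $5^n$. Apply (9) over both nets and all $i$. With probability at least $1-\delta/2$, every net point satisfies

$$\|\Gamma^{*\top}(\hat D_i-D_i)\gamma^*\|\le C\eta r^3 .$$

By Markov's inequality, with probability at least $1-\delta/2$ every sketch satisfies $q_i^{-1}\sum\|\xi\|^2\le X$. In that case, rounding to the net and solving inexactly add only $\mathcal O(\kappa\nu X)=\mathcal O(\epsilon^2)$ per term.

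On both events, the total error at every iteration is at most $C(\ell+1)(\eta r^3+\epsilon^2)\le h^2/2$. Lemma 4.5 and the argument of Section C.3 then show that the algorithm returns an $\epsilon$-SOSP.

**Cost.** By (3), $N_a\ge2^\ell$. So at most $2N_a/2^j$ indices $k<N_a$ have $j(k)=j$, and

$$\sum_kq_k=\mathcal O\Big(\Lambda N_a\Big(1+\sum_{j\le\ell}\frac{2^jr^2}{\eta^2}\Big)\Big)=\mathcal O\big(\Lambda N_a(1+r/\eta^2)\big)=\mathcal O(\Lambda N_a\ell^2).$$

Up to logarithmic factors, the sketches and anchors together cost $n\sqrt\kappa N_a=\mathcal O(nT_3)$ calls. The iterations cost $\mathcal O(nT_1)$ calls. ∎
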